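# Optimal Replay Gains at Most a Logarithm: A Sharp Speed Limit for Online SGD on Jointly Realisable Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control has been used to design replay protocols for continual learning, but its necessary conditions do not say how far the best protocol can be ahead of a simple rule. We answer this question for the convergence rate of high-dimensional online SGD on jointly realisable linear tasks with Gaussian inputs. The number of tasks is arbitrary, and their covariances need not commute. Normalise the covariances to unit trace, and let $\mu$ be the smallest eigenvalue of their best mixture. Always training on the task with the largest loss converges at rate at least $\mu$. We prove that, from a full-rank initial error, no schedule of tasks and learning rates exceeds the rate $\mu\log(1+1/\mu)+4\mu$. The bound is sharp as $\mu\to0$, including its leading constant. It is caused by gradient noise, and a version holds for predetermined schedules of discrete SGD with bounded steps in any dimension. We also prove that the largest-loss rule is globally optimal in two multi-head settings with frozen readouts: two interfering tasks at a constant normalised learning rate of at most one, and gradient flow on one new task and any number of learned ones whose interference is unfrustrated. These optima carry over to the nonlinear teacher-student network, to leading order, when the tasks are similar and the student starts near them.

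## 1 Introduction

A network trained on a new task tends to lose what it learned before (McCloskey and Cohen, 1989). Replaying old tasks is the standard remedy, and it raises a scheduling problem: which task should be presented at each step, and at what learning rate?

Mori, Sarao Mannelli and Mignacco (2024) treated this as a control problem. They applied Pontryagin's principle to the order-parameter equations of online learning (Saad and Solla, 1995; Lee et al., 2021) and solved the resulting conditions numerically. Their protocols were intricate, yet a simple "pseudo-optimal" rule performed comparably. The rule focuses on the new task until the losses are equal, and then interleaves.

Two questions remain. First, Pontryagin's conditions are only necessary, so a much faster protocol could have been missed, particularly with many tasks. Second, the agreement with the simple rule was observed rather than derived. Both questions call for lower bounds that hold for all protocols. These are difficult because the updates of different tasks do not commute. For general matrices, the best decay rate of a product cannot even be approximated by an algorithm (Tsitsiklis and Blondel, 1997).

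**Our contribution.** We extend the pseudo-optimal rule to any number of tasks as *worst-first* replay: always train on the tasks whose loss is largest.

- For jointly realisable linear tasks with full-rank initial error, the optimal convergence rate exceeds that of worst-first replay by at most a factor $\log(1+1/\mu)+4$ (Theorem 1). There is no further dependence on the number of tasks or order parameters.
- We construct tasks on which this logarithm is attained, with the same leading constant (Theorem 2). The protocol that attains it forgets one task on purpose.
- We bound the value of ordering for discrete SGD in finite dimension. This assumes a predetermined schedule, bounded steps and a lower bound on the gradient noise (Theorem 3).
- We find global optima at every horizon for frozen readouts. The results cover two interfering tasks at a constant normalised learning rate $\eta\le1$ (Theorem 4), and any number of unfrustrated tasks under gradient flow with rank-one error (Theorem 5).
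- We transfer these optima to the nonlinear network of Mori et al., with both layers trained, in the limit of similar tasks and a nearby student (Theorem 6).

**Further related works.** Control of online learning goes back to Saad and Rattray (1997). Recent developments include Mignacco and Mori (2025), Bordelon and Mori (2026) and Cui et al. (2026). Wen et al. (2026) derive optimal data schedules for two sources with commuting covariances and additive noise. Li and Hiratani (2025) optimise the order of a sequence of tasks.

Worst-first replay is a form of the maximum-residual rule (Agmon, 1954). Its upper bound, Theorem 1(a), follows from the standard argument for greedy Kaczmarz methods (Nutini et al., 2016). Tsipory et al. (2025) study greedy orders in continual regression. They compare one with the optimal order when each task has corank one and is trained once, to convergence. We know of no earlier comparison with the optimal protocol for general non-commuting tasks.

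For positive parabolic systems, periodic variation cannot improve on the decay rate of the time average (Hutson et al., 2001). Our systems lack this positivity. Multivariate Golden–Thompson inequalities also compare products with averages (Sutter et al., 2017; Lemm and Sutter, 2020), but they insert complex powers that a protocol cannot implement. Our inequality uses the noise of SGD in their place.

## 2 Theoretical framework

The student has weights $W\in\mathbb R^{d\times N}$. An input of task $t\in\{1,\dots,T\}$ is a matrix $X\in\mathbb R^{d\times N}$ with independent $\mathcal N(0,H_t)$ columns. Its label is $\langle W_*,X\rangle/\sqrt N$, so the tasks are *jointly realisable*. Online SGD on the squared loss performs the update

$$W\leftarrow W-\frac{\eta}{N}\langle W-W_*,X\rangle X .$$

The learning rate may depend on the task, so we normalise $\operatorname{tr}H_t=1$.

A linear *multi-head* network with frozen readouts $v_t\in\mathbb R^d$ is the special case $X=v_tx^\top$, $H_t=v_tv_t^\top$. If the readouts are linearly independent, any collection of linear teachers is jointly realisable.

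**Training dynamics.** The order parameter is $C=(W-W_*)(W-W_*)^\top/N$. The loss $\ell_t=\operatorname{tr}(H_tC)$ is twice the generalisation error on task $t$. Let $\alpha$ be the number of steps divided by $N$. As $N\to\infty$,

$$\frac{dC}{d\alpha}=\sum_{t=1}^T u_t\Big[-\eta_t(H_tC+CH_t)+\eta_t^2\,\ell_t\,H_t\Big].\tag{1}$$

The last term is the gradient noise. Appendix A recalls the derivation.

A *protocol* consists of measurable task frequencies $u_t(\alpha)\ge0$ with $\sum_tu_t=1$, and locally bounded measurable learning rates $\eta_t(\alpha)\ge0$. Fractional frequencies describe rapid interleaving. A protocol may depend on all the $H_t$, on $C(0)$ and on the horizon. It is *stationary* if $u_t$ and $\eta_t$ are constant.

A protocol is *worst-first* if $u$ is supported on the tasks of largest loss. It uses $\eta_t=1$ unless stated otherwise. Such protocols exist by the existence theorem for differential inclusions with upper semicontinuous, compact convex right-hand side (Filippov, 1988).

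**Convergence rates.** Define

$$\mu=\max_{u}\ \lambda_{\min}\Big(\sum_tu_tH_t\Big)=\min_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \max_t\ \operatorname{tr}(H_t\Sigma).\tag{2}$$

The two expressions agree by the minimax theorem. We assume $\mu>0$, which amounts to discarding directions that no task sees. Eq. (2) gives

$$\mu\operatorname{tr}C\le\max_t\ell_t\le\operatorname{tr}C.\tag{3}$$

The *rate* of a protocol is $\limsup_{\alpha\to\infty}-\alpha^{-1}\log\bar\ell(\alpha)$, where $\bar\ell=T^{-1}\sum_t\ell_t$. The *optimal rate* $\Lambda^*$ is defined in the same way, after minimising $\bar\ell(\alpha)$ over protocols separately at each horizon.

## 3 Results and applications

### 3.1 A speed limit for all protocols

**Theorem 1.** *Consider Eq. (1) with $\mu>0$ and $C(0)\succeq mI$, where $m>0$. The following hold for every $\alpha\ge0$.*

*(a) Every worst-first protocol has $\max_t\ell_t(\alpha)\le e^{-\mu\alpha}\operatorname{tr}C(0)$. So does the stationary mixture that attains Eq. (2), with $\eta_t=1$.*

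*(b) Every protocol has*

$$\max_t\ell_t(\alpha)\ \ge\ \mu m\,\exp\Big(-\alpha\big[\mu\log(1+1/\mu)+4\mu\big]\Big).$$

*(c) Every stationary protocol has $\max_t\ell_t(\alpha)\ge\mu m\,e^{-4\mu\alpha}$.*

*In particular,*

$$\mu\ \le\ \Lambda^*\ \le\ \mu\log(1+1/\mu)+4\mu.\tag{4}$$

The semidefinite program (2) therefore determines the optimal rate up to a logarithm. Worst-first replay comes this close without knowing the covariances or the horizon.

The comparison also holds at finite accuracy. Suppose that all losses must be brought below $\epsilon\le(\mu m)^2/\operatorname{tr}C(0)$. By (a) and (b), worst-first replay needs at most $2\log(1+1/\mu)+8$ times as many samples as the best protocol.

Eq. (1) preserves positive definiteness. Eq. (4) thus still applies after any finite period of training on earlier tasks.

**The logarithm is attained.**

**Theorem 2.** *For every $\xi>0$ there is a number $T$ with the following property. There are families of $T$ tasks in dimension $d=3$, with $\mu$ arbitrarily small, on which a periodic protocol has rate at least*

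$$(1-\xi)\,\mu\log(1/\mu)$$

*from every initial condition. On the same tasks, a worst-first protocol started at $C(0)=I$ has rate at most $3\mu$. With a smaller absolute constant in place of $1-\xi$, four tasks suffice.*

**Interpretation.** Interleaving is slow because some direction of weight space is only weakly constrained by every task. A protocol can do better by rotating the error out of this direction and into one that a particular task constrains strongly. That task is forgotten during the rotation, and is then relearned quickly.

The rotation takes a time of order $1/\mu$. Without noise, relearning could then remove an arbitrarily large share of the error. Indeed, if the noise term is deleted, the tasks of Theorem 2 admit a rate that stays bounded away from zero as $\mu\to0$, at unit learning rate (Appendix C). With noise, the rotation leaves a fraction of order $\mu$ of the error in the slow direction. One cycle therefore gains a factor $\mu$ in a time $1/\mu$. Theorem 1 shows that no more elaborate scheme does better.

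**Discrete SGD in finite dimension.** The ceiling does not rely on Gaussian inputs or on the limit $N\to\infty$. Let task $t$ produce features $\psi\in\mathbb R^p$ with finite fourth moments and $\mathbb E\,\psi\psi^\top=H_t$, of any trace. Labels are $\psi\cdot\theta_*$, plus optional noise of finite variance and zero mean given $\psi$. Assume that for some $\kappa>0$ and all $t,x,y$,

$$\operatorname{Var}\big[(\psi\cdot x)(\psi\cdot y)\big]\ \ge\ \kappa\,(x^\top H_ty)^2.\tag{5}$$

Centred Gaussian features satisfy this with $\kappa=2$.

**Theorem 3.** *Assume Eq. (5). Run $n$ steps of online SGD with predetermined tasks $t_k$ and steps $0\le\eta_k\le1/\|H_{t_k}\|$. Put*

$$C_n=\mathbb E(\theta_n-\theta_*)(\theta_n-\theta_*)^\top,\qquad \bar H=\sum_{k=1}^n\eta_kH_{t_k}.$$

*If $C_0\succ0$ and the second moments are finite, then for every $R>0$,*

$$\log C_n\ \succeq\ \log C_0-(\log R)\,\bar H-\frac{n}{\kappa R}\,I.\tag{6}$$

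*In particular, if $C_0=I$, then*

$$\mathbb E\|\theta_n-\theta_*\|^2\ \ge\ e^{-1}\operatorname{tr}\exp\big(-\bar H\log(n/\kappa)\big).$$

The right-hand sides do not depend on the order of the steps. Joint gradient flow with the same exposure to each task has squared error $\operatorname{tr}e^{-2\bar H}$. Running it $\frac12\log(n/\kappa)$ times longer therefore matches every ordering, up to a factor $e$ in squared error.

### 3.2 Global optimality of worst-first replay

We now consider multi-head tasks, $H_t=v_tv_t^\top$, and identify two cases in which nothing improves on worst-first replay.

**Two tasks at finite learning rate.** Let $v_1,v_2$ be unit vectors with overlap $c=v_1\cdot v_2$, where $|c|<1$. The quantity $z=-c\,v_1^\top Cv_2$ is proportional to minus the inner product of the two mean gradients. The tasks *interfere* when $z\ge0$. This includes the start of continual learning, since $\ell_1=0$ implies $z=0$.

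**Theorem 4.** *Fix a common constant learning rate $\eta\in(0,1]$ in Eq. (1), and suppose $z(0)\ge0$. Train on the task of larger loss until the losses are equal, and use $u_1=u_2=1/2$ afterwards. At every horizon, this protocol minimises the average loss among all task-selection protocols.*

This is the pseudo-optimal rule of Mori et al., including its switching criterion. For example, take $\eta=1$, $c\neq0$ and $(\ell_1,\ell_2)=(0,1)$ initially. The focus phase ends at $\alpha_s=\log(1+c^{-2})$, after which the optimal average loss is

$$\frac{c^2}{1+c^2}\,e^{-(1-c^2)(\alpha-\alpha_s)/2}.$$

**Any number of tasks.** For a small common learning rate, Eq. (1) becomes gradient flow in the time $\tau=\eta\alpha$. Let $v_1,\dots,v_T$ be a basis of $\mathbb R^d$, now with arbitrary norms, and let $G_{ts}=v_t\cdot v_s$. If all tasks but one have been learned, then $C=xx^\top$ has rank one. The residuals $r_t=v_t\cdot x$ satisfy $\ell_t=r_t^2$ and

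$$\frac{dr}{d\tau}=-G\operatorname{diag}(u)\,r.\tag{7}$$

We call the problem *unfrustrated* if, after changing the signs of some $v_t$, we have $r(0)\ge0$ and $G_{ts}\le0$ for all $t\ne s$. With one new task, this holds whenever the graph of nonzero overlaps is a forest. An example is an arbitrary new readout added to old tasks that use disjoint hidden units.

**Theorem 5.** *Consider Eq. (7) with $G\succ0$, and suppose that the problem is unfrustrated.*

*(a) Worst-first replay minimises $\max_t\ell_t$ at every horizon. On the set $A$ of tasks with largest loss, its frequencies are*

$$u_A=\frac{G_{AA}^{-1}\mathbf 1}{\mathbf 1^\top G_{AA}^{-1}\mathbf 1},\tag{8}$$

*with the signs chosen as above. The set $A$ only grows.*

*(b) Every state that some protocol reaches is reached no later by worst-first replay with quotas. In this protocol, task $t$ is withdrawn permanently once $\int u_tr_t\,d\tau$ reaches a prescribed value. It has at most $2T-1$ phases of constant frequencies.*

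If training may stop early, part (b) reduces the control problem for any terminal objective to the choice of $T$ numbers. Part (a) says that an old task should first be replayed when its loss catches up with the others. Mori et al. observed similar behaviour numerically with three tasks. The sign condition cannot be dropped: Appendix E gives three frustrated tasks on which worst-first replay has a suboptimal rate.

### 3.3 The nonlinear teacher-student network

The student of Mori et al. predicts $\sum_{k=1}^Tv^{(t)}_kg(w_k\cdot x/\sqrt N)$ on task $t$, where $g(z)=\operatorname{erf}(z/\sqrt2)$. The label is $g(w_*^{(t)}\cdot x/\sqrt N)$. The teachers are normalised and have pairwise overlap $\gamma$. Both layers are trained. The order parameters are the readouts, $Q_{kh}=w_k\cdot w_h/N$ and $M_{kt}=w_k\cdot w_*^{(t)}/N$.

Write $\gamma=1-\delta^2$, $g_2=2/(\pi\sqrt3)$ and $g_4=4/(\pi^2\sqrt5)$.

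**Theorem 6.** *Fix a basis $v_1,\dots,v_T$ of $\mathbb R^T$ whose vectors each have entries summing to one. Suppose that initially $Q_{kh},M_{kt}=1+O(\delta^2)$ and $v^{(t)}=v_t+O(\delta^2)$. Uniformly over protocols with bounded $\eta$ and bounded $\int\eta\,d\alpha$, the order-parameter equations give generalisation errors*

$$\varepsilon_t=\tfrac12g_2\,\delta^2\,v_t^\top Cv_t+O(\delta^3).$$

*Here $C$ solves Eq. (1) with $H_t=v_tv_t^\top/|v_t|^2$, learning rates $\eta|v_t|^2g_4/g_2$ and time $\alpha g_2^2/g_4$.*

*Suppose further that tasks $1,\dots,T-1$ start with zero error and that $\eta$ is constant.*

*(a) If $T=2$, $|v_1|=|v_2|$ and $\eta|v_1|^2\le2$, the protocol of Theorem 4 comes within $O(\delta^3)$ of the globally optimal average error.*

*(b) If the readouts are unfrustrated, the protocol of Theorem 5(a) comes within $O(\delta^3+\eta\delta^2)$ of the globally optimal worst-task error.*

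The errors themselves are on the scale $\delta^2$. Part (a) therefore proves that the pseudo-optimal rule is optimal to leading order in this regime of the original model.

## 4 Discussion

**Conclusion.** For jointly realisable linear tasks, gradient noise limits what scheduling can achieve. The best protocol can converge logarithmically faster than every stationary mixture, and from a full-rank error it cannot do better than that. Worst-first replay is within the same logarithm of the optimum. In the interfering multi-head settings of Section 3.2, it is exactly optimal.

**Limitations and Perspectives.** Theorem 1 is informative at high accuracy and says little about short horizons. Theorem 3 does not cover protocols that react to the realised noise, and none of our results covers momentum. The tasks of Theorem 2 have rank up to two, and there are at least four of them. We do not know whether two tasks can attain the logarithm. Theorem 6 requires similar teachers and a new readout whose sum is already fitted, so it does not certify the numerical protocols of Mori et al. at moderate similarity. A global speed limit for nonlinear networks remains open.

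## A Derivation of the speed limit

### A.1 The order-parameter equation

By Wick's formula, one step on a task with covariance $H$ gives

$$\mathbb E[C_+\mid C]=C-\frac\eta N(HC+CH)+\frac{\eta^2}{N}\operatorname{tr}(HC)H+\frac{2\eta^2}{N^2}HCH.$$

The expected order parameter thus obeys a closed linear recursion. Its limit as $N\to\infty$ is Eq. (1).

### A.2 An inequality for the matrix logarithm

For $C\succ0$, a unit vector $\phi$ and $s>0$, define

$$p_s=C(C+s)^{-1}\phi,\qquad q_s=s(C+s)^{-1}\phi,\qquad p_s+q_s=\phi.\tag{9}$$

For $H\succeq0$, write $\langle x,y\rangle_H=x^\top Hy$ and $|x|_H^2=x^\top Hx$. Let

$$\omega(x)=\frac x2\log\Big(1+\frac2x\Big)+2x,\qquad\omega(0)=0.$$

This function is increasing and concave on $[0,\infty)$.

**Lemma 7.** *Let $C\succ0$, $H\succeq0$, $\eta\ge0$ and $\ell=\operatorname{tr}(HC)$. If $\dot C=-\eta(HC+CH)+\eta^2\ell H$, then every unit vector $\phi$ satisfies*

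$$\frac{d}{d\alpha}\,\phi^\top(\log C)\phi\ \ge\ -\omega\big(\eta\,\phi^\top H\phi\big).$$

The bound does not depend on $C$, however ill-conditioned a protocol has made it.

*Proof.* Put $h=|\phi|_H^2$. The derivative of $\log C$ is $\int_0^\infty(C+s)^{-1}\dot C(C+s)^{-1}ds$. The left-hand side therefore equals $\int_0^\infty f(s)\,ds$, where

$$f(s)=\frac1s\Big[-2\eta\langle p_s,q_s\rangle_H+\frac{\eta^2\ell}{s}|q_s|_H^2\Big].$$

We may assume $\eta>0$. Substituting $p_s=\phi-q_s$ and completing the square gives

$$f(s)=\frac1s\Big[-2\eta\langle\phi,q_s\rangle_H+\Big(2\eta+\frac{\eta^2\ell}s\Big)|q_s|_H^2\Big]\ \ge\ -\frac{\eta h}{2s+\eta\ell}.\tag{10}$$

This settles the case $h=0$. If $h>0$, then also $\ell>0$.

For a second bound, note that $\langle p_s,q_s\rangle_H\le\langle p_s,\phi\rangle_H\le\sqrt h\,|p_s|_H$. Moreover,

$$|p_s|_H^2\le\|C^{1/2}HC^{1/2}\|\ \phi^\top C(C+s)^{-2}\phi\le\frac{\ell}{4s}.$$

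Hence $f(s)\ge-\eta\sqrt{h\ell}\,s^{-3/2}$.

Integrate Eq. (10) over $s<\ell/h$ and the second bound over $s>\ell/h$. The two integrals are $-\frac{\eta h}2\log(1+\frac2{\eta h})$ and $-2\eta h$. ∎

### A.3 Proof of Theorem 1

Taking the trace of Eq. (1) gives

$$\frac{d}{d\alpha}\operatorname{tr}C=-\sum_tu_t\eta_t(2-\eta_t)\ell_t.\tag{11}$$

For both protocols in (a), the right-hand side is at most $-\mu\operatorname{tr}C$, by Eqs. (2) and (3). This proves (a).

Now take any protocol, and let $\Phi$ be the propagator of $\dot x=-\sum_tu_t\eta_tH_tx$. Eq. (1) preserves the positive semidefinite cone, and its noise term lies in that cone. Therefore

$$C(\alpha)\succeq\Phi\,C(0)\,\Phi^\top\succ0.\tag{12}$$

Fix $\alpha>0$ and let $\bar\eta=\alpha^{-1}\int_0^\alpha\sum_tu_t\eta_t$ be the mean learning rate. By Eq. (3), it suffices to bound $\lambda_{\max}(C(\alpha))$ from below.

*Case $\bar\eta\ge2$.* Cauchy–Schwarz gives $\operatorname{tr}(H_tC)\operatorname{tr}(H_tC^{-1})\ge(\operatorname{tr}H_t)^2=1$. Hence

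$$\frac d{d\alpha}\log\det C\ \ge\ \sum_tu_t(\eta_t^2-2\eta_t).$$

By Jensen's inequality, the integral of the right-hand side is at least $\alpha(\bar\eta^2-2\bar\eta)\ge0$. Thus $\det C(\alpha)\ge m^d$ and $\lambda_{\max}(C(\alpha))\ge m$. Both (b) and (c) follow.

*Case $\bar\eta<2$.* Let $\Sigma$ attain the minimum in Eq. (2). The derivative of $\log C$ is linear in $\dot C$, so Lemma 7 can be applied to each task and each eigenvector of $\Sigma$. Since $\omega$ is concave and increasing,

$$\frac d{d\alpha}\operatorname{tr}(\Sigma\log C)\ \ge\ -\sum_tu_t\,\omega\big(\eta_t\operatorname{tr}(\Sigma H_t)\big)\ \ge\ -\sum_tu_t\,\omega(\eta_t\mu).$$

Integrating and using Jensen's inequality again,

$$\log\lambda_{\max}(C(\alpha))\ \ge\ \operatorname{tr}(\Sigma\log C(\alpha))\ \ge\ \log m-\alpha\,\omega(2\mu).$$

Since $\omega(2\mu)=\mu\log(1+1/\mu)+4\mu$, this proves (b).

For a stationary protocol, $\lambda_{\min}(\sum_tu_t\eta_tH_t)\le\bar\eta\mu\le2\mu$. Eq. (12) then gives (c). ∎

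## B The speed limit in discrete time

**Lemma 8.** *Let $C\succ0$, $0\preceq H\preceq I$ and $\kappa,R>0$. Then*

$$\log\big[(I-H)C(I-H)+\kappa HCH\big]\ \succeq\ \log C-(\log R)H-\frac1{\kappa R}I.$$

*Proof.* Call the matrix in brackets $C_+$. It is positive definite, because $I-H$ and $H$ have no common null vector.

Suppose that $M=\sum_iA_iD_iA_i^\top\succ0$ with $D_i\succ0$, and that $\phi=\sum_iA_iz_i$. Completing the square in each summand gives

$$\phi^\top M^{-1}\phi=\max_x\,(2x\cdot\phi-x^\top Mx)\le\sum_iz_i^\top D_i^{-1}z_i.$$

Apply this to $M=C_++sI$, with $(D_1,D_2,D_3)=(C,\kappa C,sI)$ and the decomposition

$$\phi=(I-H)\,p_s+H\,p_{Rs}+\big[q_s+H(q_{Rs}-q_s)\big],$$

where $p_s$ and $q_s$ are defined in Eq. (9). Since $H^2\preceq H$,

$$\big|q_s+H(q_{Rs}-q_s)\big|^2\le|q_s|^2+|q_{Rs}|_H^2-|q_s|_H^2.$$

Also $p_s^\top C^{-1}p_s+|q_s|^2/s=\phi^\top(C+s)^{-1}\phi$. Combining these facts,

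$$\phi^\top\big[(C_++s)^{-1}-(C+s)^{-1}\big]\phi\ \le\ \frac1\kappa\,\phi^\top C(C+Rs)^{-2}\phi+\frac{|q_{Rs}|_H^2-|q_s|_H^2}{s}.$$

Integrate over $s\in(0,\infty)$. The left-hand side gives $\phi^\top(\log C-\log C_+)\phi$, and the first term on the right gives $1/(\kappa R)$. The vector $q_s$ tends to $0$ as $s\to0$ and to $\phi$ as $s\to\infty$. By Frullani's formula, the last term therefore gives $(\log R)\,\phi^\top H\phi$. ∎

*Proof of Theorem 3.* Write $H=\eta_kH_{t_k}$. The sample at step $k$ is independent of the current error. Eq. (5) then gives

$$C_k\succeq(I-H)C_{k-1}(I-H)+\kappa HC_{k-1}H,$$

since label noise only adds a positive semidefinite term. The logarithm is operator monotone, so Lemma 8 applies at every step. Summing over $k$ gives Eq. (6). For the last claim, take $R=n/\kappa$ and use the monotonicity of $\operatorname{tr}\exp$. ∎

## C A protocol that attains the logarithm

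We prove Theorem 2. Fix $\zeta\in(0,1)$.

### C.1 A fast rotation

For $a\in\mathbb R$, let $w_a=ae_1+e_2$, and consider the planar flow $\dot x=-w_aw_a^\top x$. Writing $x=|x|(\sin\varphi,\cos\varphi)$, we find

$$\dot\varphi=F(\varphi,a)=(\cos\varphi+a\sin\varphi)(\sin\varphi-a\cos\varphi).$$

The first factor times $\cos\varphi$ and the second factor times $\sin\varphi$ sum to one. Hence, for $0<\varphi<\pi/2$,

$$\sup_aF(\varphi,a)=\frac1{4\sin\varphi\cos\varphi}.$$

Let $\mathcal A\supseteq\{-1,0,1\}$ be finite and symmetric, and put $F_{\mathcal A}=\max_{a\in\mathcal A}F$. Then $F_{\mathcal A}\ge\max(|\cos2\varphi|,\frac12\sin2\varphi)>0$ on $[0,\pi/2]$.

Using a maximising $a$ at each angle moves $\varphi$ from $0$ to $\pi/2$ in time $\tau_0=\int_0^{\pi/2}d\varphi/F_{\mathcal A}$. There are finitely many switches, since the functions $F(\cdot,a)$ are trigonometric polynomials. As $\mathcal A$ increases to $\mathbb Q$, dominated convergence gives

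$$\tau_0\to\int_0^{\pi/2}4\sin\varphi\cos\varphi\,d\varphi=2.$$

Fix $\mathcal A$ with $\tau_0\le2+\zeta$. The propagator $\Phi$ of this schedule is a contraction that maps $e_2$ to a multiple of $e_1$. Thus $\Phi_{22}=0$.

### C.2 The tasks

For small $\delta>0$, define

$$H_\circ=e_1e_1^\top,\qquad H_a=\delta\,w_aw_a^\top+h_a\,e_3e_3^\top,\qquad h_a=1-\delta|w_a|^2\quad(a\in\mathcal A).$$

Taking $\Sigma=e_2e_2^\top$ in Eq. (2) gives $\mu\le\delta$. The mixture $\delta H_\circ+(1-\delta)H_0$ gives $\mu\ge\delta(1-\delta)$.

Below, implied constants depend only on $\zeta$ and $\mathcal A$.

### C.3 One cycle

Measure the state by $\nu(C)=\max(C_{11}/\delta,\,C_{22},\,C_{33})$. By linearity we may start from $\nu=1$. All learning rates will be below $2$, so Eq. (11) gives $\operatorname{tr}C\le3$ throughout.

*Rotation.* Use $\eta=2-\zeta$, and run the schedule of C.1 slowed down to last a time $\tau_0/(\eta\delta)$. Let $\ell$ be the loss of the current task. Eq. (11) gives $\int\ell\,d\alpha\le3/(\eta\zeta)$.

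The upper $2\times2$ block $B$ of $C$ satisfies

$$\dot B=-\eta\delta\,(w_aw_a^\top B+Bw_aw_a^\top)+\eta^2\delta\,\ell\,w_aw_a^\top.$$

At the end of the rotation it therefore equals $\Phi B(0)\Phi^\top+O(\delta)$. Since $\Phi_{22}=0$,

$$C_{22}=\Phi_{21}^2\,C_{11}(0)+O(\delta)=O(\delta).$$

The third diagonal entry satisfies $\dot C_{33}=-\eta h_a(2-\eta h_a)C_{33}+O(\delta)$. The damping coefficient is at least $\zeta/2$ for small $\delta$, and the phase lasts a time of order $1/\delta$. Hence $C_{33}=O(\delta)$ at its end.

*Relearning.* Train on $H_\circ$ with $\eta=1$ for a time $\log(3/\delta^2)$. Here $\dot C_{11}=-C_{11}$, while $C_{22}$ and $C_{33}$ are constant. At the end, $C_{11}\le\delta^2$.

One cycle thus multiplies $\nu$ by $O(\delta)$. Repeating it gives a rate of at least

$$\frac{\log(1/\delta)-O(1)}{\tau_0/(\eta\delta)+\log(3/\delta^2)}\ \ge\ \Big(\frac{2-\zeta}{2+\zeta}-o(1)\Big)\,\mu\log\frac1\mu.$$

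Choosing $\zeta$ small proves the first claim. The choice $\mathcal A=\{-1,0,1\}$ has a finite $\tau_0$ and gives the claim about four tasks.

### C.4 Worst-first replay on the same tasks

Start at $C(0)=I$, and run worst-first replay on the diagonal tasks $H_\circ$ and $(H_a+H_{-a})/2$. The matrix $C$ stays diagonal, so $\ell_a=\ell_{-a}$. Splitting each frequency equally between $a$ and $-a$ therefore gives a worst-first protocol for the original tasks, with the same trajectory. Along it, $\dot C_{22}\ge-2\delta C_{22}$. Its rate is at most $2\delta\le3\mu$. ∎

**Without noise.** Delete the last term of Eq. (1), use $\eta=1$ in both phases, and relearn for a time $1/\delta$. The planar propagator of one cycle is then $e_2e_2^\top\Phi+O(e^{-1/\delta})$, and $(e_2e_2^\top\Phi)^2=0$. The third direction also contracts exponentially in $1/\delta$. A cycle lasts a time $O(1/\delta)$, so the rate stays bounded away from zero.

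## D Global optimality for two tasks

We prove Theorem 4 by verifying the Hamilton–Jacobi–Bellman inequality. Optimal sliding motions are known in other symmetric positive systems (Hernandez-Vargas et al., 2013).

### D.1 Reduced dynamics

Use the time $\tau=\eta\alpha$, and set

$$a=\frac{2-\eta-\eta c^2}2,\qquad b=\frac{2-\eta+\eta c^2}2,\qquad k=(1-\eta)c^2,\qquad\Omega=ab-k.$$

We have $a-k=b-c^2=(2-\eta)(1-c^2)/2>0$ and $b\ge a$. Also $ab\ge1-\eta\ge k$, so $\Omega\ge0$.

When task $j$ is trained and $i$ is the other task, Eq. (1) gives

$$\dot\ell_j=-(2-\eta)\ell_j,\qquad\dot\ell_i=2z+\eta c^2\ell_j,\qquad\dot z=-z+k\ell_j.\tag{13}$$

The off-diagonal coefficients are nonnegative, so the propagators of this system have nonnegative entries. In particular, $z\ge0$ under every protocol.

Put $s=(\ell_1+\ell_2)/2$, $D=(\ell_2-\ell_1)/2$, $\sigma=u_2-u_1$ and $X=bs+z$. The state $x=(s,D,z)$ obeys $\dot x=L_\sigma x$, namely

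$$\dot s=-a(s+\sigma D)+z,\qquad\dot D=-bD-\sigma X,\qquad\dot z=k(s+\sigma D)-z.$$

We may assume $s(0)>0$, so that $s>0$ and $X>0$ at all times. By symmetry, it suffices to consider states with $D\ge0$. There the candidate protocol uses $\sigma=1$ until $D=0$, and $\sigma=0$ afterwards.

### D.2 The switching function

Let a prime denote the derivative in backward time. Along a candidate trajectory, define the conjugate variable $\hat x=(\hat s,\hat D,\hat z)$ by $\hat x'=L_\sigma^\top\hat x$, with $\hat x=(1,0,0)$ at the horizon. Put

$$P=a\hat s-k\hat z,\qquad q=-\hat D,\qquad\varphi=PD-qX.$$

Then $\hat x\cdot L_\sigma x=\hat x\cdot L_0x-\sigma\varphi$. We show that $\varphi\ge0$.

The conjugate equations give

$$q'=\sigma P-bq,\qquad P'=-aP-k(\hat s-\hat z)+\sigma\Omega q.$$

By the positivity of Eq. (13), $\hat z\ge0$. Hence $P-a(\hat s-\hat z)=(a-k)\hat z\ge0$, and

$$P'\ge-(a+k/a)P+\sigma\Omega q.\tag{14}$$

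At the horizon, $P=a$ and $q=0$. As long as $P\ge0$ we have $q\ge0$, and Eq. (14) then keeps $P$ positive. Thus $P>0$ and $q\ge0$ throughout. In the revision phase $q=D=0$, so $\varphi=0$.

In the focus phase, $D\ge0$, $D'=bD+X$ and $X'=\Omega(s+D)+(1-b)z$. Using Eq. (14),

$$\varphi'\ \ge\ (b-a-k/a)\,PD+q\,\big[bX-\Omega s-(1-b)z\big].$$

The bracket equals $(b-a+k/b)X+(1-\eta)(1-c^2/b)z$, and its last term is nonnegative. Therefore

$$\varphi'\ \ge\ \Big(b-a-\frac ka\Big)\varphi+(b-a)\Big(2-\frac k{ab}\Big)qX\ \ge\ \Big(b-a-\frac ka\Big)\varphi.$$

The focus phase ends either at $D=0$ or at the horizon. In both cases $q=0$ and $\varphi=PD\ge0$ at its end. Grönwall's inequality gives $\varphi\ge0$ on the whole phase.

### D.3 Verification

Let $\mathcal V(\tau,x)$ be the average loss after running the candidate from $x$ for a time $\tau$. For $D\ge0$, let $\theta(x)\in[0,\infty]$ be the time at which the flow of $L_1$ reaches $D=0$. The crossing is transversal, since $\dot D=-X<0$ there. Thus $\theta$ is smooth where it is finite, and

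$$\mathcal V(\tau,x)=\big[e^{(\tau-\theta)L_0}e^{\theta L_1}x\big]_s,\qquad\theta=\min(\tau,\theta(x)),$$

where $[\,\cdot\,]_s$ denotes the first component.

At $\theta=\theta(x)$, the derivative of this expression with respect to $\theta$ is $-\varphi=0$. Moreover, $\hat x\cdot L_1x$ is constant during the focus phase. Consequently, on both regions $\theta(x)\le\tau$ and $\theta(x)\ge\tau$,

$$\nabla_x\mathcal V=\hat x,\qquad\partial_\tau\mathcal V=\hat x\cdot L_1x,$$

with $\hat x$ evaluated at the start of the candidate trajectory. These derivatives agree on the common boundary. At $D=0$ we have $\partial_D\mathcal V=0$, so $\mathcal V$, which is even in $D$, is $C^1$.

Now follow an arbitrary protocol up to the horizon $\tau_F$. At almost every time with $D\ge0$,

$$\frac d{d\tau}\mathcal V(\tau_F-\tau,x(\tau))=\hat x\cdot(L_\sigma-L_1)x=(1-\sigma)\varphi\ge0.$$

The derivative is also nonnegative for $D\le0$, by symmetry. Integration gives $s(\tau_F)\ge\mathcal V(\tau_F,x(0))$. ∎

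## E Global optimality without frustration

We prove Theorem 5. The path below is an equal-residual path of the kind used in least angle regression (Efron et al., 2004). The comparison uses the lattice technique of Topkis (1978).

Choose the signs so that $r(0)\ge0$ and $G_{ts}\le0$ for $t\ne s$. We may assume $r(0)\neq0$. Eq. (7) preserves $r\ge0$ and gives $\dot r_t\ge-G_{tt}r_t$. Define $y_t=\int u_tr_t\,d\tau$. Each $y_t$ is nondecreasing, and $r=r(0)-Gy$.

### E.1 A lower bound on the time

Take a protocol that ends at $y=Y$. Since $1/r=\int_0^\infty2\rho^{-3}(\rho-r)_+\,d\rho$ for $r>0$, its duration is at least

$$\sum_t\int\frac{dy_t}{r_t}=\int_0^\infty\frac{2I_\rho}{\rho^3}\,d\rho,\qquad I_\rho=\sum_t\int(\rho-r_t)_+\,dy_t.\tag{15}$$

Equality holds if only tasks with positive residual are trained.

Let $U_\rho(y)=(\rho\mathbf 1-r(0))\cdot y+\frac12y^\top Gy$, so that $\partial U_\rho/\partial y_t=\rho-r_t(y)$. Fix any $w$ with $0\le w\le Y$. The coordinatewise maximum $y\vee w$ travels from $w$ to $Y$. When $y_t>w_t$, the sign condition gives $r_t(y\vee w)\ge r_t(y)$. Hence

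$$U_\rho(Y)-U_\rho(w)=\sum_t\int_{y_t>w_t}\big(\rho-r_t(y\vee w)\big)\,dy_t\ \le\ I_\rho.\tag{16}$$

### E.2 A path that attains it

Call task $t$ *open* while $y_t<Y_t$. Let $A$ be the set of open tasks of largest residual, and call this residual the *level*. Move $y_A$ in the direction $G_{AA}^{-1}\mathbf 1$.

This direction has positive entries, because a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The residuals in $A$ fall at a common speed, and no other residual decreases. Update $A$ whenever a task joins it or closes. Each task joins and closes at most once, so the path reaches $Y$ in at most $2T-1$ phases.

The level never increases. Its final value is $r_t(Y)$ for some task with $Y_t>0$. Along the original protocol, $r_t$ was positive at some time and satisfied $\dot r_t\ge-G_{tt}r_t$. Thus $r_t(Y)>0$, and the level stays positive. The path is therefore traced in finite time by the frequencies (8).

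For each $\rho$, the part of this path with level below $\rho$ is a final segment, possibly empty. Let $w$ be its starting point. For this path $I_\rho=U_\rho(Y)-U_\rho(w)$, which by Eq. (16) is the smallest possible value. Eq. (15) now proves (b).

For (a), let $\rho_0=\max_tr_t(Y)$. The residual of a closed task never decreases, so it is at most $\rho_0$. While the largest residual exceeds $\rho_0$, it is thus attained only by open tasks. Until it falls to $\rho_0$, the path therefore coincides with worst-first replay without quotas. That protocol reaches $\max_tr_t\le\rho_0$ no later than the original one, and its largest residual never increases. ∎

### E.3 A frustrated example

Take three unit readouts with all overlaps equal to $c\in(0,1/2)$. Write $x=\sum_t\beta_tv_t$, so that $\dot\beta_t=-u_t(G\beta)_t$. Start from $\beta=(-1,-1,1+1/c)$, where tasks 1 and 2 have zero loss.

Worst-first replay trains task 3 until $r\propto\varsigma=(-1,-1,1)$. It then keeps this direction, using the positive frequencies $u_t\propto\varsigma_t(G^{-1}\varsigma)_t$. The residuals decay at rate

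$$\frac1{\varsigma^\top G^{-1}\varsigma}=\frac{1-c}{3-c/(1+2c)}.$$

Another protocol does better. Train task 3 until $\beta_3<1$, which happens because $\beta_3$ tends to $2c$. Then train task 2. The coefficient $\beta_2$ tends to $c(1-\beta_3)>0$, so it reaches zero in finite time. From that moment, interleave tasks 1 and 3 equally. All residuals now decay at rate at least $(1-c)/2$, which is strictly larger.

## F Reduction of the nonlinear network

We prove Theorem 6. Let $\lambda,\lambda_*\in\mathbb R^T$ be the jointly Gaussian preactivations of the student and the teachers. For the current task $t$, put

$$\Delta=\sum_kv_k^{(t)}g(\lambda_k)-g(\lambda_{*,t}),\qquad f_k=\Delta\,v_k^{(t)}g'(\lambda_k).$$

The order-parameter equations (Lee et al., 2021; Mori et al., 2024, Appendix A) are

$$\dot Q=-\eta\,\mathbb E[f\lambda^\top+\lambda f^\top]+\eta^2\,\mathbb E[ff^\top],\qquad\dot M=-\eta\,\mathbb E[f\lambda_*^\top],\qquad\dot v^{(t)}_k=-\eta\,\mathbb E[\Delta\,g(\lambda_k)],$$

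and $\varepsilon_t=\frac12\mathbb E\Delta^2$.

**A priori bound.** Consider the point at which all overlaps equal one and $v^{(t)}=v_t$. There $\Delta=0$ for every task, so all the expectations above vanish. By Gaussian interpolation, they are locally Lipschitz in the covariance matrix of $(\lambda,\lambda_*)$, including at singular covariances. They are also polynomial in the readouts. Grönwall's inequality therefore keeps the order parameters within $O(\delta^2)$ of this point, uniformly over the stated protocols.

**Expansion.** Let $V$ have rows $v_t^\top$, so that $V^{-1}\mathbf 1=\mathbf 1$. Define

$$\chi=\lambda-V^{-1}\lambda_*,\qquad\tilde C=\delta^{-2}\,\mathbb E\chi\chi^\top,\qquad\lambda_0=\lambda_{*,1}.$$

The a priori bound gives $\tilde C=O(1)$ and $\mathbb E[\chi\lambda_0]=O(\delta^2)$. Hence $\chi$ differs by $O(\delta^2)$ from a Gaussian vector independent of $\lambda_0$. Every preactivation equals $\lambda_0+O(\delta)$. Random errors here are measured in any fixed $L^p$ norm with $p<\infty$.

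Taylor expansion, together with $v_t\cdot\mathbf 1=1$, gives

$$\Delta=g'(\lambda_0)\,v_t\cdot\chi+O(\delta^2),\qquad f=g'(\lambda_0)^2\,v_tv_t^\top\chi+O(\delta^2).$$

The equations for $Q$ and $M$ imply

$$\delta^2\,\frac{d\tilde C}{d\alpha}=-\eta\,\mathbb E[f\chi^\top+\chi f^\top]+\eta^2\,\mathbb E[ff^\top].$$

Since $\mathbb Eg'(\lambda_0)^2=g_2$ and $\mathbb Eg'(\lambda_0)^4=g_4$, we obtain

$$\frac{d\tilde C}{d\alpha}=-g_2\eta\,(v_tv_t^\top\tilde C+\tilde Cv_tv_t^\top)+g_4\eta^2\,(v_t^\top\tilde Cv_t)\,v_tv_t^\top+O(\eta\delta).\tag{17}$$

Likewise, $\varepsilon_t=\frac12g_2\delta^2\,v_t^\top\tilde Cv_t+O(\delta^3)$ for every task.

Let $C$ solve Eq. (17) without its error term, with $C(0)=\tilde C(0)$. Grönwall's inequality gives $\tilde C-C=O(\delta)$. After the stated rescaling, the equation for $C$ is Eq. (1). This proves the first claim.

**Optimality.** If $\varepsilon_t(0)=0$, the expansion of $\Delta$ gives $v_t^\top\tilde C(0)v_t=O(\delta^2)$, and so $\tilde C(0)v_t=O(\delta)$. Suppose that this holds for all $t<T$. At a cost $O(\delta)$ in $C$, we may then replace $C(0)$ by a matrix $xx^\top$ with $v_t\cdot x=0$ for $t<T$.

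In case (a), the normalised learning rate is below one, because $g_4/g_2=\frac2\pi\sqrt{3/5}<\frac12$. Theorem 4 therefore applies to $C$.

In case (b), deleting the noise term of Eq. (17) changes $C$ by $O(\eta)$, since $\int\eta\,d\alpha$ is bounded. Theorem 5 then applies in the time $\tau=g_2\eta\alpha$.

All approximations are uniform over protocols. A minimiser for the limiting equation is therefore within the stated error of the infimum for the nonlinear network. ∎
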